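# A Note on the Almost Sure Rate of the Wavelet Estimator of the Conditional Mode

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the almost sure rate of convergence of the linear wavelet estimator of the conditional mode introduced by Bouzebda and Chesneau. The observations are independent and identically distributed, the conditional density is unimodal with curvature bounded away from zero on a compact search set, and Besov regularity is assumed. The proof uses a mean value argument, a geometric series and one exponential moment. It also shows that the term attributed to the estimation of the marginal density can be deleted from the rate.

**Keywords:** conditional mode; wavelet estimation; almost sure convergence; Besov spaces

**MSC:** 62G05; 62G07; 62G20

## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ be independent and identically distributed vectors in $\mathbb R^d\times\mathbb R$. We write $f(y,x)$ for their density, $f_X(x)=\int f(y,x)\,dy$ for the marginal density, and $f(y\mid x)=f(y,x)/f_X(x)$. At the points $x$ of interest, $f(\cdot\mid x)$ is supposed to be unimodal: it is nondecreasing to the left of a point $\Theta(x)$, the conditional mode, and nonincreasing to its right.

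Quintela-del-Río and Vieu [2] estimate $\Theta(x)$ by a zero of a kernel estimator of $\partial_yf(\cdot\mid x)$. Bouzebda and Chesneau [1] use a ratio of two linear wavelet estimators instead, and obtain an almost sure rate under Besov assumptions. Their proof consists of a Taylor expansion, a decomposition of the ratio, and two applications of a convergence theorem quoted from Prakasa Rao [3]. That theorem carries all the probabilistic work. See [4,5] for related uniform rates under dependence.

Giné and Nickl [6] prove sharp uniform results for wavelet density estimators on the real line by means of Vapnik–Červonenkis entropy bounds and Talagrand's inequality. After their Proposition 1, they point out that for a compactly supported density, Bernstein's inequality and a convexity argument going back to Pisier suffice to bound the expected supremum. They add that empirical process methods seem unavoidable otherwise. For kernel estimators, Chen, Genovese, Tibshirani and Wasserman [7] express conditional modes through the joint density alone and obtain rates in probability.

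In this note we prove the theorem of [1] directly, in the reading specified in Remark 1. There are two simplifications.

- A ratio vanishes only where its numerator does. As in [7], the denominator can therefore be discarded. This removes the decomposition of the ratio, one of the two estimation problems, and one term of the rate.
- All the empirical coefficients are controlled at once by a single sum of terms $\cosh(\cdot)-1$, whose expectation is bounded in one line. No covering, counting of coefficients, restriction to a compact set or quoted concentration inequality is needed.

The second device is a variant of the exponential moment argument recalled in [6]; union bounds over infinitely many empirical means with unequal variances also appear in [8]. Apart from elementary analysis and probability, we take for granted only the wavelet expansion and the coefficient description of Besov spaces.

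Section 2 introduces the wavelets and the estimator. Section 3 contains the assumptions, the theorem and its proof. Section 4 concludes.

## 2. Estimation Procedures

### 2.1. Multiresolution Analysis

In dimension $\nu\in\{d,d+1\}$, consider an orthonormal multiresolution analysis with scaling function $\phi$ and wavelets $\psi_1,\dots,\psi_N$, where $N=2^\nu-1$. These functions are compactly supported and of class $C^r$, $r\ge1$. For any of them, say $u$, put $u_{j,k}(z)=2^{j\nu/2}u(2^jz-k)$, $k\in\mathbb Z^\nu$.

By compactness of the supports, there is a constant $A$ such that
$$
\sum_{k\in\mathbb Z^\nu}|u(z-k)|\le A\qquad(z\in\mathbb R^\nu)
\tag{1}
$$
whenever $u$ is $\phi$, a first partial derivative of $\phi$, or one of the $\psi_e$. Hence, for any numbers $c_k$,
$$
\Big\|\sum_k c_ku_{j,k}\Big\|_\infty\le A\,2^{j\nu/2}\sup_k|c_k|.
\tag{2}
$$

We use the following standard facts; see [9] and, for the second one, also [1, Appendix A]. Let $1\le p,q\le\infty$, $0<s<r$ and $h\in L_p(\mathbb R^\nu)$. Set $a_{j,k}=\int h\phi_{j,k}$ and $b_{e,j,k}=\int h\psi_{e,j,k}$. For every integer $\ell\ge0$, in the sense of distributions,
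$$
h=\sum_ka_{\ell,k}\phi_{\ell,k}+\sum_{j\ge\ell}\sum_{e=1}^N\sum_kb_{e,j,k}\psi_{e,j,k}.
\tag{3}
$$
Moreover, $h$ belongs to the Besov space $B^\nu_{s,p,q}$ if and only if
$$
R:=\|(a_{0,k})_k\|_{\ell_p}+\Big\|\Big(2^{j(s+\nu/2-\nu/p)}\|(b_{e,j,k})_{e,k}\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}<\infty .
$$

Suppose that $R<\infty$ and $\sigma:=s-\nu/p>0$. Then $|a_{0,k}|\le R$ and $|b_{e,j,k}|\le R\,2^{-j(\sigma+\nu/2)}$. By (2), the level $j$ of the series in (3) has supremum norm at most $NAR\,2^{-j\sigma}$, so the series converges uniformly. Thus $h$ has a continuous version, which is bounded (take $\ell=0$) and satisfies
$$
\Big\|h-\sum_ka_{\ell,k}\phi_{\ell,k}\Big\|_\infty\le\frac{NAR}{1-2^{-\sigma}}\,2^{-\ell\sigma}.
\tag{4}
$$

### 2.2. Main Estimator

Put $g(y,x)=\partial_yf(y,x)$ and $Z_i=(Y_i,X_i)$. The linear estimator of $g$ at level $\ell=\ell(n)$ is
$$
\hat g=\sum_{k\in\mathbb Z^{d+1}}\hat a_{\ell,k}\phi_{\ell,k},\qquad
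\hat a_{\ell,k}=-\frac1n\sum_{i=1}^n\partial_y\phi_{\ell,k}(Z_i).
$$
In [1], $\hat\Theta(x)$ is the zero, assumed to exist and to be unique, of $y\mapsto\hat g(y,x)/\hat f_X(x)$ in a compact set $C_x\subset\mathbb R$. Here $\hat f_X$ is the linear wavelet estimator of $f_X$ at a level $m=m(n)$. Whatever the value of $m$, this point satisfies
$$
\hat\Theta(x)\in C_x,\qquad \hat g(\hat\Theta(x),x)=0.
\tag{5}
$$
From now on, $\hat\Theta(x)$ denotes any solution of (5). Uniqueness is not required.

## 3. Assumptions and Main Results

### 3.1. Assumptions

Fix $x\in\mathbb R^d$. We keep the numbering of [1], whose decay condition (A.3) is not needed.

**(A.1)** The unimodal function $f(\cdot\mid x)$ is twice continuously differentiable.

**(A.2)** The compact set $C_x$ contains $\Theta(x)$, and $|\partial_y^2f(y\mid x)|\ge c>0$ for all $y\in C_x$.

**(A.4)** We have $g\in B^{d+1}_{s,p,q}$ and $f_X\in B^d_{s',p',q'}$, with $s,s'<r$ and
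$$
\sigma:=s-\frac{d+1}{p}>0,\qquad\sigma':=s'-\frac d{p'}>0 .
$$

**(A.5)** We have $f_X(x)\ge c'>0$.

A statement at a given $x$ requires a choice of version of the density. As usual, we take $f$ such that $g=\partial_yf$ is the continuous version described in Section 2.1.

### 3.2. Main Result

**Theorem 1.** *Assume (A.1), (A.2), (A.4) and (A.5). Let $\ell=\ell(n)\ge0$ be deterministic integers with $2^{\ell(d+1)}(\log n)/n\to0$. Then, almost surely, the solutions of (5) satisfy*
$$
|\hat\Theta(x)-\Theta(x)|=O\Bigg(2^{-\ell\sigma}+\sqrt{\frac{2^{\ell(d+3)}\log n}{n}}\Bigg).
\tag{6}
$$
*In particular, if $2^\ell\asymp(n/\log n)^{1/(2\sigma+d+3)}$, then*
$$
|\hat\Theta(x)-\Theta(x)|=O\Bigg(\Big(\frac{\log n}{n}\Big)^{\frac{\sigma}{2\sigma+d+3}}\Bigg)\quad a.s.
\tag{7}
$$
*If the assumptions hold for all $x$ in a set $D\subset\mathbb R^d$ with the same $c$ and $c'$, and each $C_x$ is an interval, then (6) and (7) hold uniformly in $x\in D$.*

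**Proof.** Let $\nu=d+1$.

*Step 1: reduction to the numerator.* We have $g(\Theta(x),x)=0$ and $|\partial_yg(\cdot,x)|\ge cc'$ on $C_x$. If $C_x$ is an interval, the mean value theorem gives, with $\kappa=cc'$,
$$
\kappa\,|y-\Theta(x)|\le|g(y,x)|\qquad(y\in C_x).
\tag{8}
$$

For a general compact $C_x$, (8) still holds with some $\kappa>0$. Indeed, by unimodality, a zero $y\neq\Theta(x)$ of $g(\cdot,x)$ is a local extremum of $g(\cdot,x)$, so it cannot lie in $C_x$. The quotient $|g(y,x)|/|y-\Theta(x)|$, extended by $|\partial_yg(\Theta(x),x)|$ at $\Theta(x)$, is therefore continuous and positive on $C_x$, and we take its minimum.

With $y=\hat\Theta(x)$ in (8), equation (5) yields
$$
\kappa\,|\hat\Theta(x)-\Theta(x)|\le\|g-\hat g\|_\infty\le\|g-\mathbb E\hat g\|_\infty+\|\hat g-\mathbb E\hat g\|_\infty .
\tag{9}
$$

*Step 2: the bias.* Since $\phi$ has compact support, integration by parts in $y$ gives $\mathbb E\hat a_{\ell,k}=\int g\,\phi_{\ell,k}$. By (4),
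$$
\|g-\mathbb E\hat g\|_\infty=O(2^{-\ell\sigma}).
\tag{10}
$$

*Step 3: the random term.* By (A.4) and Section 2.1, $g$ and $f_X$ are essentially bounded. So is $f$: integrating $f(y,\cdot)\le f(t,\cdot)+\|g\|_\infty$ over $t\in[y,y+1]$ gives $f(y,\cdot)\le f_X+\|g\|_\infty$. Put
$$
U_{i,k}=(\partial_y\phi)(2^\ell Z_i-k),\qquad S_k=\sum_{i=1}^n(U_{i,k}-\mathbb EU_{i,k}),\qquad v_k=\mathbb EU_{1,k}^2 .
$$
Let $B=\|f\|_\infty\int(\partial_y\phi)^2$. By (1) and a change of variables,
$$
|U_{i,k}|\le A,\qquad\sum_kv_k\le A^2,\qquad v_k\le B\,2^{-\ell\nu}.
$$

Set $\lambda=(2^{\ell\nu}(\log n)/n)^{1/2}$, so that $n\lambda^2v_k\le B\log n$. Take $n$ large enough that $A\lambda\le1$. As $e^w\le1+w+w^2$ for $|w|\le1$, we have $\mathbb Ee^{\pm\lambda U_{i,k}}\le\exp(\pm\lambda\mathbb EU_{i,k}+\lambda^2v_k)$. By independence, $\mathbb Ee^{\pm\lambda S_k}\le\exp(n\lambda^2v_k)$. Using $e^w-1\le we^w$, we obtain
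$$
\mathbb E\sum_{k\in\mathbb Z^\nu}\big(\cosh(\lambda S_k)-1\big)\le\sum_k\big(e^{n\lambda^2v_k}-1\big)\le n^B\,n\lambda^2\sum_kv_k\le n^{B+1}.
$$

The sum on the left has nonnegative terms. By Markov's inequality, it exceeds $n^{B+3}$ with probability at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $n$, each of its terms is at most $n^{B+3}$. Therefore
$$
\lambda\sup_k|S_k|=O(\log n)\quad a.s.
$$
Since $\hat a_{\ell,k}-\mathbb E\hat a_{\ell,k}=-2^{\ell(\nu/2+1)}S_k/n$, inequality (2) gives
$$
\|\hat g-\mathbb E\hat g\|_\infty\le\frac{A\,2^{\ell(\nu+1)}}{n}\sup_k|S_k|
=A\,2^\ell\lambda\cdot\frac{\lambda\sup_k|S_k|}{\log n}=O(2^\ell\lambda)\quad a.s.
\tag{11}
$$

Inserting (10) and (11) in (9) proves (6). The choice of $\ell$ made for (7) satisfies $\lambda\to0$ and gives the two terms of (6) the same order. Finally, the right-hand side of (9) does not depend on $x$, and $\kappa=cc'$ when $C_x$ is an interval. This proves the uniform statement. $\square$

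**Remark 1.** Theorem 1 of [1] concerns the levels $2^\ell\asymp(n/\log n)^{1/(2\sigma+d+3)}$ and $2^m\asymp(n/\log n)^{1/(2\sigma'+d)}$, and asserts that
$$
|\hat\Theta(x)-\Theta(x)|=O\Bigg(\max\Bigg\{\Big(\frac{\log n}{n}\Big)^{\frac{\sigma}{2\sigma+d+3}},\Big(\frac{\log n}{n}\Big)^{\frac{\sigma'}{2\sigma'+d}}\Bigg\}\Bigg)\quad a.s.
\tag{12}
$$
This follows at once from (7). Our formulation interprets the text of [1] available to us on three points.

1. That text displays the first derivative in (A.2). This derivative vanishes at the mode, and the Taylor argument of [1] requires the second one.
2. Its displayed exponents are not mutually consistent, and would make $2^\ell$ and $2^m$ tend to zero. We use the exponents that balance bias and variance. For $p=p'=\infty$, they reproduce the threshold $ds\ge(d+3)s'$ of [1, Remark 2]. We also read the conditions on the levels as two-sided, since an upper bound alone would let the bias decrease arbitrarily slowly.
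3. We make the conditions $\sigma,\sigma'>0$ explicit, and nothing is lost by doing so. The denominators in (12) are positive because $\ell,m\to\infty$. Hence, if $\sigma\le0$ or $\sigma'\le0$, the maximum in (12) is at least $1$, and (12) holds simply because $C_x$ is bounded.

**Remark 2.** The regularity of $f_X$ serves only to show that $f$ is bounded. It may be replaced by that assumption, and it has no effect on the rate. For $p=p'=\infty$ and $ds>(d+3)s'$, the bound (7) is of strictly smaller order than (12).

**Remark 3.** The existence of a solution of (5), assumed in [1], follows from the proof when $\Theta(x)$ is interior to $C_x$ and the right-hand side of (6) tends to zero. By (A.2), the values $g(\Theta(x)\pm\delta,x)$ are nonzero and of opposite signs for a small fixed $\delta>0$. By (10) and (11), almost surely the same holds for the continuous function $\hat g(\cdot,x)$ for all large $n$. It therefore vanishes in $[\Theta(x)-\delta,\Theta(x)+\delta]\subset C_x$.

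## 4. Conclusions

Under the assumptions of Section 3.1, the almost sure rate of the wavelet estimator of the conditional mode follows from the deterministic inequality (9), the geometric series behind (4), and one exponential moment. The argument needs no analysis of the ratio and no previously established convergence theorem, and it removes the marginal term from the rate of [1]. Exact constants, dependent observations and data-driven resolution levels are not treated here.
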